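\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{The Structure of Isaacs' Condition for Stochastic Differential Games with Identifiable Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\hskip4mm
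Zero-sum stochastic differential games with jumps are known to have a value under an Isaacs condition which is imposed on all test functions. We ask which games satisfy it. We work with bounded Lipschitz coefficients, with a BSDE payoff whose driver does not depend on the jump component, and with \emph{identifiable} jumps: the jump noise consists of scalar channels, and a jump of the state shows which channel has produced it. This covers games driven by a Brownian motion and one real L\'evy process with bounded jumps. It also covers a general jump coefficient, if the terminal payoff may depend on the driving jump process. For path-connected control sets we prove that, if the game has a value for all horizons and terminal payoffs, then at each point almost every channel has a dictator. In particular, such a game with additively separated coefficients always has a value if and only if the two players never act on the same channel. If the control sets are convex and the jump amplitudes are real analytic in the controls, then Isaacs' condition forces the Hamiltonian to split, by an explicit formula, into a maximum involving the channels of one player and a minimum involving those of the other. Examples show that connectedness and identifiability cannot be dropped, and that the splitting can fail for $C^\infty$ coefficients.

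\section{Introduction}

The subject of this work is the hypothesis under which two-player zero-sum stochastic differential games (SDGs) with jumps are known to have a value. For games driven by a Brownian motion, Fleming and Souganidis~\cite{FS} identified the lower and the upper value function as viscosity solutions of two Bellman--Isaacs equations. The game therefore has a value when the two Hamiltonians agree, which is Isaacs' condition. Buckdahn and Li~\cite{BL} treated payoffs given by backward stochastic differential equations (BSDEs). Biswas~\cite{Bi} and Buckdahn, Hu and Li~\cite{BHL} carried the theory over to games in which both players also control the jumps of the state. It has since been extended in several directions, see, for instance, \cite{LW}, \cite{Lin}, \cite{LLLW} and \cite{LWW}. Games without Isaacs' condition have been studied under modified rules, by randomizing the actions~\cite{BLQ} or the order of play~\cite{HS}.

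With jumps, Isaacs' condition looks the same as without them, but it asks much more. For a diffusion it requires, at each point, a saddle point for a finite-dimensional family of static games, indexed by a value, a gradient and a Hessian. In \cite[Remark 5.2]{BHL} and \cite[(2.3)]{Bi} the family is indexed by a whole function. So it is natural to ask: \emph{which games with jumps satisfy Isaacs' condition?} We are not aware of earlier work on this question. By a standard short-time expansion (Proposition 2.1), it is the same as asking which games have a value for every horizon and every terminal payoff. We call these games \emph{solvable}.

The difference is already visible for
\begin{equation}\label{uv}
dX_s=u_sv_s\,dL_s,\qquad u_s,v_s\in[1,2].
\end{equation}
If $L$ is a Brownian motion, this game is solvable. It will follow from our results that it is not solvable for any nonzero pure jump L\'evy martingale $L$ with bounded jumps, however small and frequent these are. Both statements remain true with $u+v$ in place of $uv$.

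We study the question for the games of \cite{BHL} with bounded coefficients and with a driver which does not depend on the jump component of the BSDE. Our structural assumption (H3.1) is that the jump noise is made of scalar channels, finitely or infinitely many, which can be told apart by observing the jumps of the state. It is no restriction when there is a single real L\'evy process. It also holds for every jump coefficient once the driving jump process is included in the state.

There are two main results. The first (Theorem 4.1) needs path-connected control sets and only continuity in the controls. It says that in a solvable game, at each point, almost every channel has a \emph{dictator}: one player can impose any amplitude in a certain compact set, and all that the opponent can do is to keep the amplitude in this set. Thus a game in which only the amplitude of one L\'evy process is controlled is solvable exactly when it is, in effect, turn-based (Corollary 4.1). Additive separation of the coefficients, the usual way to guarantee Isaacs' condition, gives a solvable game exactly when the players never share a channel (Corollary 4.2).

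The second result (Theorem 5.1) describes all channels together with a controlled drift, diffusion and driver. It needs a unique continuation property, which holds for real analytic amplitudes on convex control sets. Isaacs' condition then implies that the channels can be divided between the players in such a way that the Hamiltonian equals
\[
\max_{u\in U_0}\Big\{I^1(u)+\min_{v\in V}h(u,v)\Big\}+\min_{v\in V_0}\Big\{I^2(v)+\max_{u\in U}h(u,v)\Big\}-\val h .
\]
Here $h$ is the local part, $I^1$ and $I^2$ are the integral terms over the channels of the two players, and the sets $U_0,V_0$ do not depend on the test function. For a single L\'evy process this reduces Isaacs' condition to an equivalent condition of finite-dimensional type (Corollary 5.1). All these results concern the existence of a value for all terminal payoffs. A game which is not solvable may still have a value for a particular payoff; compare the weaker, contact-wise Isaacs criterion of Luo, Wei and Wen~\cite{LWW}.

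The closest earlier results belong to static game theory. Gurvich~\cite{G} showed that a finite game form has a saddle point for all payoffs if and only if it is tight. Abdou~\cite{A} extended the theory of tightness to infinite strategy sets, and Gurvich and Naumova~\cite{GN} considered finite forms with vector outcomes. Finite tight forms are plentiful, since every game of perfect information gives one. We show that on path-connected strategy sets the only continuous forms with this saddle point property are the dictatorial ones. Dictators are also familiar from two-person implementation theory~\cite{HuS}, but there they are caused by Pareto efficiency.

Our proofs borrow two tools. A Mellin transform argument, akin to those used for the cancellation property of multiplicative convolutions in~\cite{JMRS}, shows that test functions approximate any continuous function of an amplitude. We then use payoffs which oscillate rapidly along every path. They are built from the Bing maps of Levin~\cite{L} and Krasinkiewicz~\cite{K}.

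The plan is the following. Section 2 describes the game. Section 3 introduces the channels and determines the static games produced by test functions. Sections 4 and 5 contain the two main theorems. Section 6 discusses the assumptions and shows that, among all real L\'evy measures, the stable ones are the only ones for which the static games attached to \eqref{uv} have saddle points. The Appendix gives the proof of Proposition 2.1.

\section{Preliminaries}

We use the filtered Wiener--Poisson space of \cite[Section 2]{BHL}. It carries a $d$-dimensional Brownian motion $B$ and an independent compensated Poisson random measure $\tilde\mu$, with mark space $E=\R^l\setminus\{0\}$ and L\'evy measure $\lambda\neq0$. The control sets $U$ and $V$ are compact metric spaces, and $T>0$ is fixed. The state space is $\R^n$. The Borel coefficients $b,\sigma,\gamma,f$ are always supposed to satisfy the following hypothesis.

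\medskip\noindent{\bf (H2.1)}
\begin{itemize}
\item[(i)] All coefficients are continuous in $(t,u,v)$.
\item[(ii)] The functions $b$, $\sigma$ and $f(\cdot,\cdot,0,0,\cdot,\cdot)$ are bounded. Moreover, $b,\sigma$ are Lipschitz in $x$ and $f$ is Lipschitz in $(x,y,z)$, uniformly in $(t,u,v)$.
\item[(iii)] The function $\gamma(t,\cdot,u,v,e)$ and its Lipschitz constant are bounded by $C(1\wedge|e|)$.
\end{itemize}

Given a horizon $\tau\in(0,T]$, a bounded Lipschitz function $\Phi$ and predictable controls $u,v$ on $[t,\tau]$, we solve
\begin{equation}\label{sys}
\begin{aligned}
dX_s&=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_E\gamma(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\
-dY_s&=f(s,X_s,Y_s,Z_s,u_s,v_s)ds-Z_sdB_s-\int_EK_s(e)\tilde\mu(ds,de),
\end{aligned}
\end{equation}
with $X_t=x$ and $Y_\tau=\Phi(X_\tau)$. Player I chooses $u$ and maximizes $J(t,x;u,v)=Y_t$, while Player II minimizes it. The lower and the upper value function are
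\[
W^-(t,x)=\essinf_\beta\esssup_uJ(t,x;u,\beta(u)),\qquad
W^+(t,x)=\esssup_\alpha\essinf_vJ(t,x;\alpha(v),v),
\]
where $\alpha,\beta$ run through the nonanticipative strategies of \cite[Definition 3.2]{BHL}. Both functions are deterministic \cite[Proposition 3.1]{BHL}.

\begin{definition}
The game is \emph{solvable} if $W^-=W^+$ for every $\tau\in(0,T]$ and every bounded Lipschitz $\Phi$.
\end{definition}

Note that only the horizon and the terminal payoff vary here. The driver $f$ is fixed.

For $G\in C(U\times V)$ we write $\val^-G=\max_u\min_vG$ and $\val^+G=\min_v\max_uG$. These numbers agree if and only if $G$ has a saddle point, and we then denote them by $\val G$. Both are $1$-Lipschitz in $G$. Hence the existence of a saddle point is preserved by uniform limits.

For $(t,x)\in[0,T]\times\R^n$ and $\varphi\in C^2(\R^n)$ we put, with $b,\sigma,\gamma$ evaluated at $(t,x,u,v)$,
\begin{align*}
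h_\varphi(u,v)&=\tfrac12\mathrm{tr}\big(\sigma\sigma^TD^2\varphi(x)\big)+D\varphi(x)\cdot b+f\big(t,x,\varphi(x),D\varphi(x)\sigma,u,v\big),\\
I_\varphi(u,v)&=\int_E\big(\varphi(x+\gamma)-\varphi(x)-D\varphi(x)\cdot\gamma\big)\lambda(de),\\
H^\pm(t,x,\varphi)&=\val^\pm(h_\varphi+I_\varphi).
\end{align*}
\emph{Isaacs' condition holds at $(t,x)$} if $H^-(t,x,\varphi)=H^+(t,x,\varphi)$ for all $\varphi\in C^2(\R^n)$. Since $\gamma$ is bounded, it is equivalent to require this for all $\varphi\in C_c^\infty(\R^n)$.

\begin{proposition}
Under (H2.1) the game is solvable if and only if Isaacs' condition holds at every point. If it fails at $(\tau,x)$, $\tau>0$, then there are $\Phi\in C_c^\infty(\R^n)$ and $c>0$ such that, for the horizon $\tau$,
\[
W^+(t,x)-W^-(t,x)\ge c(\tau-t)\quad\text{for all $t<\tau$ close to $\tau$.}
\]
\end{proposition}

The sufficiency of Isaacs' condition is due to \cite{BHL}. The remaining assertions are routine and are proved in the Appendix.

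\section{Identifiable jumps and the static games generated by test functions}

We now formulate the structural assumption on the jumps.

\medskip\noindent{\bf (H3.1)} There are a Polish space $\Theta$ and a Borel map $e\mapsto(\theta(e),r(e))\in\Theta\times(\R\setminus\{0\})$ which carries $\lambda$ to a measure $\nu(d\theta)\kappa_\theta(dr)$, where $\nu$ is $\sigma$-finite and $0<\int r^2\kappa_\theta(dr)<\infty$. Moreover, for every $(t,x)$:
\begin{itemize}
\item[(i)] $\gamma(t,x,u,v,e)=r(e)\,g_{\theta(e)}(u,v)$, where $g_\theta(u,v)\in\R^n$ is Borel in $\theta$ and continuous in $(u,v)$;
\item[(ii)] there is a Borel map $\vartheta:\R^n\setminus\{0\}\to\Theta$ such that, for $\nu(d\theta)\kappa_\theta(dr)$-a.e.\ $(\theta,r)$,
\[
\vartheta\big(rg_\theta(u,v)\big)=\theta\quad\text{for all $(u,v)$ with $g_\theta(u,v)\ne0$.}
\]
\end{itemize}

Both $g$ and $\vartheta$ may depend on $(t,x)$. We call $\theta$ a \emph{channel} and $g_\theta$ its \emph{amplitude}. A representation (i) always exists, with $\theta(e)=e$ and $r=1$. So the real content of (H3.1) is the identifiability (ii).

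\begin{example}
Hypothesis (H3.1) holds in each of the following cases.

(a) The jump term of \eqref{sys} is $g(s,X_{s-},u_s,v_s)dL_s$, where $L$ is a real pure jump L\'evy martingale with bounded jumps. Here $\Theta$ is a single point and (ii) is void.

(b) The jump term of the $j$-th coordinate of $X$ is $g^j(s,X_{s-},u_s,v_s)dL^j_s$, with independent processes $L^1,\dots,L^n$ as in (a). Here $\Theta=\{1,\dots,n\}$, and $\vartheta$ tells which coordinate has jumped.

(c) The coefficient $\gamma$ is arbitrary, and the state is enlarged by the uncontrolled process $L$ given by $dL_s=\int_E\frac{e}{1+|e|}\tilde\mu(ds,de)$. In other words, the terminal payoff is $\Phi(X_\tau,L_\tau)$. Here $\theta(e)=e$, $r=1$, and $\vartheta$ recovers $e$ from the jump of $L$.
\end{example}

From now on $(t,x)$ is fixed. If $\kappa_\theta$ is symmetric, the sign of $g_\theta$ has no effect on the Hamiltonian. We therefore put
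\[
\bar g_\theta=g_\theta g_\theta^T\ \text{ if $\kappa_\theta$ is symmetric},\qquad \bar g_\theta=g_\theta\ \text{ otherwise},\qquad R_\theta=\bar g_\theta(U\times V).
\]
On a connected subset of $U\times V$, the map $\bar g_\theta$ is constant if and only if $g_\theta$ is. For a Borel set $\Theta'\subset\Theta$, let $\cS(\Theta')$ be the closed linear subspace of $C(U\times V)$ spanned by the constants and the functions
\[
\zeta\circ\bar g_\theta,\qquad\theta\in\Theta',\ \zeta\in C(R_\theta).
\]
The part of $I_\varphi$ which comes from the channels in $\Theta'$ is
\[
I_\varphi^{\Theta'}=\int_{\Theta'}\int\big(\varphi(x+rg_\theta)-\varphi(x)-rD\varphi(x)\cdot g_\theta\big)\kappa_\theta(dr)\nu(d\theta).
\]
By (H2.1),
\begin{equation}\label{int}
\int_\Theta\int r^2\max_{U\times V}|g_\theta|^2\,\kappa_\theta(dr)\nu(d\theta)<\infty .
\end{equation}
For almost every $\theta$, the inner integral in $I^{\Theta'}_\varphi$ is a continuous function of $\bar g_\theta$. By Fubini's theorem, every finite signed measure on $U\times V$ which annihilates $\cS(\Theta')$ annihilates $I_\varphi^{\Theta'}$. The Hahn--Banach theorem gives
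\begin{equation}\label{memb}
I_\varphi^{\Theta'}\in\cS(\Theta'),\qquad\varphi\in C^2(\R^n).
\end{equation}
The next result is a converse. It shows that the averaging over $r$ loses nothing.

\begin{proposition}
Assume (H2.1) and (H3.1). There is a Borel set $\Theta_0\subset\Theta$ of full $\nu$-measure such that the linear space
\[
\mathcal D=\{I_\varphi+c:\ \varphi\in C_c^\infty(\R^n\setminus\{x\}),\ c\in\R\}
\]
is dense in $\cS(\Theta_0)$. Isaacs' condition holds at $(t,x)$ if and only if every element of
\[
\cG=\{h_\varphi+F:\ \varphi\in C^2(\R^n),\ F\in\cS(\Theta_0)\}
\]
has a saddle point.
\end{proposition}

\begin{proof}
Let $m$ be a finite signed measure on $U\times V$ which annihilates $\mathcal D$.

\smallskip\noindent\emph{Step 1: separating the channels.} For Borel sets $D\subset\R^n\setminus\{0\}$ put
\[
M_\theta(D)=\int_{U\times V}\int\mathbf 1_D(rg_\theta)|rg_\theta|^2\kappa_\theta(dr)\,dm,\qquad M(D)=\int_\Theta M_\theta(D)\nu(d\theta).
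\]
These are finite signed measures, by (H3.1) and \eqref{int}. For $\chi\in C_c^\infty(\R^n\setminus\{0\})$ and $\varphi(x+y)=|y|^2\chi(y)$ we have $\int\chi\,dM=\int I_\varphi\,dm=0$. Thus $M=0$. By (H3.1)(ii), $M_\theta$ is carried by $\vartheta^{-1}(\theta)$ for almost every $\theta$. Hence, for every Borel set $\Theta'$,
\[
\int_{\Theta'}M_\theta(D)\nu(d\theta)=M\big(D\cap\vartheta^{-1}(\Theta')\big)=0 .
\]
Letting $D$ run through a countable generating algebra, we get $M_\theta=0$ for almost every $\theta$.

\smallskip\noindent\emph{Step 2: if $M_\theta=0$, then $m$ annihilates $\cS(\{\theta\})$.} We drop the index $\theta$. Let $\omega$ be a continuous function on the unit sphere which is even or odd. If $\kappa$ is symmetric, we only consider even $\omega$. Put $s(r)=1$ in the even case and $s(r)=\mathrm{sgn}\,r$ in the odd case. Integrating $|y|^{i\xi}\omega(y/|y|)$ against $M_\theta$, we obtain $k(\xi)\Lambda(2+i\xi)=0$ for all $\xi\in\R$, where
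\[
k(\xi)=\int|r|^{2+i\xi}s(r)\kappa(dr),\qquad\Lambda(z)=\int_{\{g\ne0\}}|g|^z\,\omega(g/|g|)\,dm .
\]
The function $k$ is the Fourier transform of the image of $r^2s(r)\kappa(dr)$ under $r\mapsto\log|r|$. This is a nonzero finite signed measure; in the odd case we use here that $\kappa$ is not symmetric. So $k$ has no zero on some open interval.

Since $g$ is bounded, $\Lambda$ is holomorphic in $\{\mathrm{Re}\,z>0\}$. It vanishes on a segment of the line $\mathrm{Re}\,z=2$, and therefore everywhere. By uniqueness of Fourier transforms, the image of $\mathbf 1_{\{g\neq0\}}|g|^2\omega(g/|g|)\,m$ under $\log|g|$ is zero. Consequently,
\[
\int\rho(|g|)\,\omega(g/|g|)\,dm=0,\qquad\rho\in C_c(0,\infty).
\]
Moreover, $m$ annihilates the constants. By the Stone--Weierstrass theorem, $m$ annihilates all continuous functions of $g$ if $\kappa$ is not symmetric, and all even ones if it is. This is the claim.

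\smallskip\noindent\emph{Step 3: conclusion.} The unit ball of the annihilator $\mathcal D^\perp$ is weak$^*$ compact and metrizable. Choose a dense sequence in it, and a Borel set $\Theta_0$ of full measure on which $M_\theta=0$ for all members of this sequence. By Step 2 these members annihilate $\cS(\Theta_0)$, and hence so does all of $\mathcal D^\perp$. Thus $\cS(\Theta_0)\subset\overline{\mathcal D}$. The reverse inclusion follows from \eqref{memb}.

Suppose that Isaacs' condition holds at $(t,x)$. Adding to $\varphi$ a function which vanishes near $x$ does not change $h_\varphi$. So all elements of $h_\varphi+I_\varphi+\mathcal D$ have a saddle point. The same is then true for the closure of this set, which is $h_\varphi+\cS(\Theta_0)$ by \eqref{memb}. The converse is immediate from \eqref{memb}.
\end{proof}

\section{A dictatorship theorem for games with jumps}

\begin{definition}
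A control $u\in U$ \emph{forces} the channel $\theta$ if $\bar g_\theta(u,\cdot)$ is constant. The compact, possibly empty, set of these controls is denoted by $U_\theta$. Player I is a \emph{dictator} of $\theta$ if there is $v_0\in V$ with the following property: for each $u\in U$ there is $u'\in U$ such that
\[
\bar g_\theta(u',v)=\bar g_\theta(u,v_0)\quad\text{for all }v\in V.
\]
The set $V_\theta$ and the dictatorship of Player II are defined symmetrically.
\end{definition}

If Player I is a dictator, he can impose every point of $A=\bar g_\theta(U,v_0)$, and Player II can confine the outcome to $A$. Hence
\begin{equation}\label{dict}
\val^-(\zeta\circ\bar g_\theta)=\val^+(\zeta\circ\bar g_\theta)=\max_A\zeta,\qquad\zeta\in C(R_\theta).
\end{equation}
If Player II is a dictator, the same holds with a minimum.

\begin{theorem}
Assume (H2.1) and (H3.1), and let $U$ and $V$ be path-connected. If Isaacs' condition holds at $(t,x)$, in particular if the game is solvable, then $\nu$-almost every channel has a dictator at $(t,x)$.
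\end{theorem}

The proof rests on payoffs which oscillate along every path. We use the following theorem of Levin~\cite{L} and Krasinkiewicz~\cite{K}: \emph{on every compact metric space there is a continuous real function $\psi$ such that every continuum contained in a level set of $\psi$ is indecomposable.} In particular, no level set contains an arc. Since the image of a non-constant path contains an arc, $\psi$ is non-constant along every non-constant path. For a subset of $\R$ one can simply take $\psi(a)=a$.

Given $\theta$, we fix such a function $\psi$ on $R_\theta$ and put
\begin{equation}\label{w}
w_N=\sin(N\,\psi\circ\bar g_\theta)\in\cS(\{\theta\}),\qquad N\ge1.
\end{equation}

\begin{lemma}
Let $N_k\to\infty$ and $u_k\to u$. Let $\Gamma$ be a path in $V$ along which $\bar g_\theta(u,\cdot)$ is not constant. Then, for all large $k$, the function $w_{N_k}(u_k,\cdot)$ takes every value in $[-1,1]$ on $\Gamma$. The same holds with the players exchanged.
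\end{lemma}

\begin{proof}
The function $\psi\circ\bar g_\theta(u,\cdot)$ takes different values at two points of $\Gamma$. For large $k$, the values of $N_k\psi\circ\bar g_\theta(u_k,\cdot)$ at these points differ by more than $2\pi$. The intermediate value theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 4.1]
Fix $\theta\in\Theta_0$ and write $\bar g=\bar g_\theta$. Let $\zeta\in C(R_\theta)$. By Proposition 3.1, $k^{-1}h_0+\zeta\circ\bar g$ has a saddle point for each $k\ge1$. Hence so does $\zeta\circ\bar g$.

If $U_\theta$ and $V_\theta$ are both nonempty, then Player I is a dictator: take any $v_0\in V_\theta$ and $u'\in U_\theta$. Otherwise we may assume by symmetry that $V_\theta=\emptyset$. Put $A=\bar g(U_\theta\times V)$ and $d=\dist(\cdot,A)$, with $d\equiv1$ if $A$ is empty. We have to find $v_0$ with $\bar g(U,v_0)\subset A$. Suppose that there is none, and consider
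\[
G_N=(d\circ\bar g)\,w_N .
\]
Let $(u_N,v_N)$ be a saddle point of $G_N$. We pass to a subsequence along which $(u_N,v_N)\to(u,v)$.

\smallskip\noindent\emph{Step 1: $\limsup\val G_N\le0$.} Recall that $\val G_N=\min_VG_N(u_N,\cdot)$. If $u\in U_\theta$, then $d\circ\bar g(u_N,\cdot)\to0$ uniformly. If $u\notin U_\theta$, then $\bar g(u,\cdot)$ is non-constant along some path, and by Lemma 4.1 the function $G_N(u_N,\cdot)$ has a zero for large $N$. In both cases the claim follows.

\smallskip\noindent\emph{Step 2: $\liminf\val G_N>0$.} Since $A$ is closed and $\bar g(U,v)\not\subset A$, there is $u_0$ with $d(\bar g(u_0,v))=2\eta>0$. Since $v\notin V_\theta$, there is a path starting at $u_0$ along which $\bar g(\cdot,v)$ is not constant. Stop it when $\bar g(\cdot,v)$ first reaches the distance $\eta'$ from $\bar g(u_0,v)$, where $\eta'\in(0,\eta]$ is small enough for this to happen. Along the stopped path $\bar g(\cdot,v)$ is not constant and $d\circ\bar g(\cdot,v)\ge\eta$. By Lemma 4.1, $w_N(\cdot,v_N)$ takes the value $1$ on it for large $N$. Therefore
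\[
\liminf\val G_N=\liminf\max_UG_N(\cdot,v_N)\ge\eta .
\]
This contradicts Step 1.
\end{proof}

In two basic situations the theorem gives an exact criterion.

\begin{corollary}
Under the assumptions of Theorem 4.1, suppose that there is a single channel and that $b,\sigma,f$ do not depend on the controls. Then the game is solvable if and only if the channel has a dictator at every $(t,x)$.
\end{corollary}

\begin{proof}
Here $h_\varphi$ is constant on $U\times V$, and $I_\varphi$ is a continuous function of $\bar g$. Apply Theorem 4.1, \eqref{dict} and Proposition 2.1.
\end{proof}

The dictator may change with $(t,x)$. At each single point, however, the Hamiltonian of such a game is that of a control problem with one player.

\begin{corollary}
Under the assumptions of Theorem 4.1, suppose that $f$ does not depend on $z$, and that each of $b$, $\sigma\sigma^T$, $f$ and $g_\theta$ is the sum of a term free of $v$ and a term free of $u$. Then the game is solvable if and only if, for every $(t,x)$ and $\nu$-almost every $\theta$, the amplitude $g_\theta$ depends on at most one of the two controls.
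\end{corollary}

\begin{proof}
A dictator has a forcing control. If $g_\theta=g^1_\theta(u)+g^2_\theta(v)$, then $U_\theta\neq\emptyset$ means that $g^2_\theta$ is constant, and $V_\theta\ne\emptyset$ means that $g^1_\theta$ is constant. This proves the necessity. Conversely, under the stated condition $h_\varphi+I_\varphi$ is the sum of a function of $u$ and a function of $v$, so it has a saddle point.
\end{proof}

\section{Isaacs' condition: the splitting theorem}

Theorem 4.1 looks at one channel at a time. It does not exclude that a dictator gives up his channel in exchange for a gain in another channel or in the local part. Example 6.3 shows that this can happen. We now rule it out under a unique continuation property.

\medskip\noindent{\bf (H5.1)} The spaces $U$ and $V$ are connected and locally path-connected. Each of the maps $g_\theta(u,\cdot)$ and $g_\theta(\cdot,v)$ which is constant on some nonempty open set is constant.

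\medskip
This holds if $U$ and $V$ are compact convex subsets of Euclidean spaces and each $g_\theta$ is real analytic in a neighborhood of $U\times V$, as one sees by restricting $g_\theta$ to segments. No regularity beyond (H2.1) is required of $b$, $\sigma$ and $f$.

\begin{theorem}
Assume (H2.1), (H3.1) and (H5.1), and let Isaacs' condition hold at $(t,x)$. Then there are disjoint Borel sets $\Theta_1,\Theta_2$, whose union has full $\nu$-measure, and nonempty compact sets $U_0\subset U$, $V_0\subset V$, such that for all $\varphi\in C^2(\R^n)$:
\begin{itemize}
\item[\rm(i)] Every $u\in U_0$ forces all channels in $\Theta_1$, and every $v\in V_0$ forces all channels in $\Theta_2$. In particular, $I^1_\varphi(u):=I^{\Theta_1}_\varphi(u,\cdot)$ for $u\in U_0$, and $I^2_\varphi(v):=I^{\Theta_2}_\varphi(\cdot,v)$ for $v\in V_0$, do not depend on the control of the opponent.
\item[\rm(ii)] The function $h_\varphi+I_\varphi$ has a saddle point which lies in $U_0\times V_0$.
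\item[\rm(iii)] The function $h_\varphi$ has a saddle point, and
\begin{equation}\label{split}
H^\pm(t,x,\varphi)=\max_{u\in U_0}\Big\{I^1_\varphi(u)+\min_{v\in V}h_\varphi(u,v)\Big\}+\min_{v\in V_0}\Big\{I^2_\varphi(v)+\max_{u\in U}h_\varphi(u,v)\Big\}-\val h_\varphi .
\end{equation}
\end{itemize}
\end{theorem}

We prepare the proof by three lemmas. In the first two the assumptions of the theorem are in force, so that every $G\in\cG$ has a saddle point. For $G\in C(U\times V)$ and closed sets $U'\subset U$, $V'\subset V$ we write
\[
\val^-_{U'}G=\max_{u\in U'}\min_{v\in V}G,\qquad\val^+_{V'}G=\min_{v\in V'}\max_{u\in U}G,
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The first lemma says that a player who moves first, and does not force a channel, loses from a small rapid oscillation in it.

\begin{lemma}
Let $\theta\in\Theta_0$, $\varepsilon>0$, and let $w_N$ be given by \eqref{w}. Then
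\begin{align*}
\limsup_{N\to\infty}\val^-_{U'}(G+\varepsilon w_N)&\le\max\big\{\val^-_{U'}G-\varepsilon,\ \val^-_{U'\cap U_\theta}G+\varepsilon\big\},\\
\liminf_{N\to\infty}\val^+_{V'}(G+\varepsilon w_N)&\ge\min\big\{\val^+_{V'}G+\varepsilon,\ \val^+_{V'\cap V_\theta}G-\varepsilon\big\}.
\end{align*}
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality, and we may assume $U'\ne\emptyset$. Let $u_N\in U'$ attain $\val^-_{U'}(G+\varepsilon w_N)$. We pass to a subsequence which realizes the upper limit and along which $u_N\to u\in U'$. If $u\in U_\theta$, the upper limit is at most $\min_VG(u,\cdot)+\varepsilon\le\val^-_{U'\cap U_\theta}G+\varepsilon$.

Let now $u\notin U_\theta$ and $\eta>0$. Choose a nonempty path-connected open set $O\subset V$ on which $G(u,\cdot)<\min_VG(u,\cdot)+\eta$. By (H5.1), $O$ contains a path along which $g_\theta(u,\cdot)$, and hence $\bar g_\theta(u,\cdot)$, is not constant. By Lemma 4.1, $w_N(u_N,\cdot)$ takes the value $-1$ in $O$ for large $N$. So the upper limit is at most $\min_VG(u,\cdot)+\eta-\varepsilon$. It remains to let $\eta\downarrow0$.
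\end{proof}

We call a closed set $U'\subset U$ \emph{sufficient} if $\val^-_{U'}G=\val G$ for all $G\in\cG$. Sufficient subsets of $V$ are defined in the same way by means of $\val^+_{V'}$. The sets $U$ and $V$ themselves are sufficient.

\begin{lemma}
Let $\theta\in\Theta_0$. Then at least one of the sets $U_\theta$, $V_\theta$ is nonempty. If $U_\theta\ne\emptyset$ and $U'$ is sufficient, then $U'\cap U_\theta$ is sufficient. The same holds for Player II.
\end{lemma}

\begin{proof}
Let $U'$ be sufficient and $G\in\cG$. Put
\[
\underline m(G)=\val^-_{U'\cap U_\theta}G,\qquad\overline m(G)=\val^+_{V_\theta}G,
\]
so that $\underline m(G)\le\val G\le\overline m(G)$. Since $G+\varepsilon w_N\in\cG$, we have $\val^-_{U'}(G+\varepsilon w_N)=\val^+_V(G+\varepsilon w_N)$. Lemma 5.1 gives, for every $\varepsilon>0$,
\[
\min\{\val G+\varepsilon,\ \overline m(G)-\varepsilon\}\le\max\{\val G-\varepsilon,\ \underline m(G)+\varepsilon\}.
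\]
If $\underline m(G)<\val G<\overline m(G)$, this fails for small $\varepsilon$. Hence
\begin{equation}\label{alt}
\val G\in\{\underline m(G),\overline m(G)\},\qquad G\in\cG .
\end{equation}
It follows that $U_\theta$ and $V_\theta$ are not both empty. It also follows that $U'\cap U_\theta$ is sufficient if $V_\theta=\emptyset$.

There remains the case where both sets are nonempty. Then $\bar g_\theta$ takes one and the same value $a$ on $(U_\theta\times V)\cup(U\times V_\theta)$. For $s\ge0$ put $G_s=G-s|\bar g_\theta-a|\in\cG$. The numbers $\underline m(G_s)$ and $\overline m(G_s)$ do not depend on $s$. By \eqref{alt}, the continuous function $s\mapsto\val G_s$ takes at most two values, so it is constant.

As $s\uparrow\infty$, the continuous functions $u\mapsto\min_VG_s(u,\cdot)$ decrease to $\min_VG(u,\cdot)$ on $U_\theta$ and to $-\infty$ outside $U_\theta$. On the compact set $U'$ their maxima converge to the maximum of the limit. Therefore
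\[
\val G=\lim_{s\to\infty}\val^-_{U'}G_s=\underline m(G).\qedhere
\]
\end{proof}

The third lemma shows that, once each player has a channel of his own, the rest of the payoff cannot couple the two channels. The idea is that a coupling would produce a game of matching pennies.

\begin{lemma}
Let $p:U'\to P$ and $q:V'\to Q$ be continuous surjections between nonempty compact metric spaces, and let $G\in C(U'\times V')$. Suppose that
\[
G_{\zeta,\chi}(u,v)=G(u,v)+\zeta(p(u))+\chi(q(v))
\]
has a saddle point on $U'\times V'$ for all $\zeta\in C(P)$, $\chi\in C(Q)$. Then
\[
\val G_{\zeta,\chi}=\val G_{\zeta,0}+\val G_{0,\chi}-\val G .
\]
If $p$ and $q$ are injective, then $G$ is the sum of a function of $u$ and a function of $v$.
\end{lemma}

\begin{proof}
Let $P'\subset P$ and $Q'\subset Q$ be nonempty and closed. Replace $\zeta$ by $\zeta-s\dist(\cdot,P')$ and let $s\uparrow\infty$. The lower and the upper value decrease to those of the restriction of $G_{\zeta,\chi}$ to $p^{-1}(P')\times V'$. For the upper value this is seen by exchanging the infima over $s$ and over $v$. So this restriction has a saddle point for all $\zeta,\chi$. The same argument with $\chi+s\dist(\cdot,Q')$ shows that $G_{\zeta,\chi}$ has a saddle point on $p^{-1}(P')\times q^{-1}(Q')$.

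In particular, $G$ has a value $c(a,a')$ on $p^{-1}(a)\times q^{-1}(a')$ for all $a\in P$, $a'\in Q$. Put $\tilde c(a,a')=c(a,a')+\zeta(a)+\chi(a')$. The lower value of $G_{\zeta,\chi}$ on $p^{-1}(P')\times q^{-1}(Q')$ is at most $\sup_{P'}\inf_{Q'}\tilde c$, and its upper value is at least $\inf_{Q'}\sup_{P'}\tilde c$. Hence its value equals
\begin{equation}\label{red}
\sup_{P'}\inf_{Q'}\tilde c=\inf_{Q'}\sup_{P'}\tilde c .
\end{equation}
Take two-point sets $P'=\{a_1,a_2\}$, $Q'=\{a'_1,a'_2\}$, and let $D=\sum_{i,j}(-1)^{i+j}c(a_i,a'_j)$. We can choose $\zeta$ and $\chi$ such that $\tilde c(a_i,a'_j)=(-1)^{i+j}D/4$. Then \eqref{red} reads $-|D|/4=|D|/4$, so $D=0$.

It follows that $c(a,a')=c_1(a)+c_2(a')$ with bounded functions $c_1,c_2$. This proves the last assertion. Finally, \eqref{red} with $P'=P$ and $Q'=Q$ gives
\[
\val G_{\zeta,\chi}=\sup_P(c_1+\zeta)+\inf_Q(c_2+\chi),
\]
and the first assertion follows.
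\end{proof}

\begin{proof}[Proof of Theorem 5.1]
Put
\[
\Theta_1=\{\theta\in\Theta_0:U_\theta\neq\emptyset\},\quad\Theta_2=\Theta_0\setminus\Theta_1,\quad
U_0=\bigcap_{\theta\in\Theta_1}U_\theta,\quad V_0=\bigcap_{\theta\in\Theta_2}V_\theta,
\]
where an empty intersection is the whole control set. The set $\Theta_1$ is Borel, since it is the zero set in $\Theta_0$ of the Borel function $\theta\mapsto\min_u\max_{v,v'}|g_\theta(u,v)-g_\theta(u,v')|$. Property (i) holds by construction.

By Lemma 5.2 and induction, every finite intersection of the sets $U_\theta$, $\theta\in\Theta_1$, is sufficient. Thus, for $G\in\cG$, the compact set of maximizers of $u\mapsto\min_VG(u,\cdot)$ meets all these finite intersections. It therefore meets $U_0$. So $U_0$ is nonempty and sufficient. Since $V_\theta\neq\emptyset$ for $\theta\in\Theta_2$, the same is true of $V_0$. Consequently every $G\in\cG$ has a saddle point in $U_0\times V_0$, which proves (ii). This point is also a saddle point of the restriction of $G$ to $U_0\times V_0$, with the same value.

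For $G\in\cG$, $F_1\in\cS(\Theta_1)$ and $F_2\in\cS(\Theta_2)$ put
\[
\Delta(G;F_1,F_2)=\val(G+F_1+F_2)-\val(G+F_1)-\val(G+F_2)+\val G .
\]
Let $\theta_1\in\Theta_1$ and $\theta_2\in\Theta_2$. On $U_0\times V_0$ we have $\bar g_{\theta_1}=p(u)$ and $\bar g_{\theta_2}=q(v)$ for continuous maps $p,q$. Continuous functions on $p(U_0)$ and $q(V_0)$ extend to $R_{\theta_1}$ and $R_{\theta_2}$, so Lemma 5.3 applies on $U_0\times V_0$. It gives $\Delta(G;\zeta\circ\bar g_{\theta_1},\chi\circ\bar g_{\theta_2})=0$ for all $G\in\cG$ and all continuous $\zeta,\chi$. Next we use the identity
\[
\Delta(G;F_1+F_1',F_2)=\Delta(G;F_1,F_2)+\Delta(G+F_1;F_1',F_2)
\]
and its analogue in the last argument. They show that $\Delta=0$ when $F_1$ and $F_2$ are finite sums of such functions and of constants. By continuity, $\Delta$ vanishes identically.

By \eqref{memb} we may take $G=h_\varphi$ and $F_i=I^{\Theta_i}_\varphi$. This yields
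\[
H^\pm(t,x,\varphi)=\val\big(h_\varphi+I^{\Theta_1}_\varphi\big)+\val\big(h_\varphi+I^{\Theta_2}_\varphi\big)-\val h_\varphi .
\]
We compute the first term on the right as $\val^-_{U_0}$ and the second as $\val^+_{V_0}$. In view of (i), the result is \eqref{split}.
\end{proof}

For one L\'evy process the integral term can be removed from Isaacs' condition altogether. The criterion below involves $\varphi$ only through $(\varphi(x),D\varphi(x),D^2\varphi(x))$. It involves the L\'evy measure only through its symmetry or asymmetry.

\begin{corollary}
Assume (H2.1), (H3.1) with a single channel, and (H5.1). Then Isaacs' condition holds at $(t,x)$ if and only if, for every $\varphi$, one of the following statements is true.
\begin{itemize}
\item[\rm(a)] There is $v_0$ such that for each $u$ there is $u'$ with $\bar g(u',\cdot)\equiv\bar g(u,v_0)$ and $h_\varphi(u',\cdot)\ge h_\varphi(u,v_0)$ on $V$.
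\item[\rm(b)] There is $u_0$ such that for each $v$ there is $v'$ with $\bar g(\cdot,v')\equiv\bar g(u_0,v)$ and $h_\varphi(\cdot,v')\le h_\varphi(u_0,v)$ on $U$.
\end{itemize}
\end{corollary}

\begin{proof}
If (a) holds, then $G=h_\varphi+I_\varphi$ satisfies $G(u,v_0)\le\min_VG(u',\cdot)\le\val^-G$ for all $u$. Hence $\val^+G\le\val^-G$. Case (b) is symmetric.

Conversely, let Isaacs' condition hold. By Lemma 5.2 and symmetry we may assume that $U_\theta$ is sufficient. Then $\val(h_\varphi+\zeta\circ\bar g)=\max_{R_\theta}(c+\zeta)$ for all continuous $\zeta$, where
\[
c(a)=\max\big\{\min_Vh_\varphi(u',\cdot):\ \bar g(u',\cdot)\equiv a\big\}\in[-\infty,\infty).
\]
The function $c$ is upper semicontinuous, so there are continuous functions $c_k\downarrow c$. Taking $\zeta=-c_k$, we find $v_k$ with $h_\varphi(\cdot,v_k)\le c_k(\bar g(\cdot,v_k))$ on $U$. A cluster point $v_0$ of $(v_k)$ satisfies $h_\varphi(\cdot,v_0)\le c_j(\bar g(\cdot,v_0))$ for every $j$. Thus $h_\varphi(\cdot,v_0)\le c(\bar g(\cdot,v_0))$, which is (a).
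\end{proof}

\begin{remark}
Even jumps which are controlled separately restrict the local part. In Example 3.1(b) let $n=2$, $U=V=[1,2]$, $g^1=u$ and $g^2=v$, with nonzero $L^1,L^2$. By Proposition 3.1 and Lemma 5.3, Isaacs' condition holds if and only if every $h_\varphi$ is the sum of a function of $u$ and a function of $v$. For instance, the game with $b=0$, $\sigma=0$ and $f=uv$ is solvable without these jumps and is not solvable with them.
\end{remark}

\section{The role of the assumptions}

In the game \eqref{uv} neither player has a forcing control, and the same is true with $u+v$ in place of $uv$. So Theorem 4.1 gives the negative statements made about these games in the Introduction. With a Brownian motion in place of $L$, the function $h_\varphi$ is monotone in each control, in the same direction throughout $U\times V$, and has a saddle point at a corner.

The proof of Proposition 3.1 used the finite second moment of $\kappa_\theta$. For the static games attached to \eqref{uv} we can say exactly what happens without it.

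\begin{proposition}
Let $\kappa\ne0$ be any L\'evy measure on $\R\setminus\{0\}$. The function $(u,v)\mapsto\int\varphi(uvr)\kappa(dr)$ has a saddle point on $[1,2]^2$ for every $\varphi\in C_c^\infty(\R\setminus\{0\})$ if and only if $\kappa$ is stable, that is, $\kappa(dr)=c_\pm|r|^{-1-\alpha}dr$ on $\{\pm r>0\}$ with $0<\alpha<2$.
\end{proposition}

\begin{proof}
Put $\Psi_\varphi(s)=\int\varphi(sr)\kappa(dr)$ for $s>0$. If $\kappa$ is stable, then $\Psi_\varphi(uv)=(uv)^\alpha\Psi_\varphi(1)$ has a saddle point at a corner.

For the converse, note that $\Psi_\varphi$ is smooth and that $|\Psi_\varphi(s)|\le C\kappa(\{|r|\ge c/s\})$ for some $c,C>0$. Since $\kappa$ is a L\'evy measure,
\begin{equation}\label{asy}
\Psi_\varphi(0+)=0,\qquad\Psi_\varphi(s)=o(s^2)\ \text{ as }s\to\infty .
\end{equation}
The linear space of all $\Psi_\varphi$ is nonzero and invariant under dilations of $s$. By \eqref{asy} it contains no nonzero constant. Hence the functional $\varphi\mapsto\Psi'_\varphi(2)$ is not zero.

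If one control is fixed at $u$, the product $uv$ ranges over $[u,2u]$, and this interval contains $2$. So the value of the static game must be $\Psi_\varphi(2)$, and there is $u$ with $\Psi_\varphi\ge\Psi_\varphi(2)$ on $[u,2u]$. If $\Psi'_\varphi(2)>0$, this forces $u=2$. Thus, for $s\in[2,4]$, the linear functional $\varphi\mapsto\Psi_\varphi(s)-\Psi_\varphi(2)$ is nonnegative on the half-space $\{\Psi'_\varphi(2)>0\}$. It therefore vanishes whenever $\Psi'_\varphi(2)=0$.

In particular, $\Psi'_\varphi(2)=0$ implies $\Psi''_\varphi(2)=0$. So there is $\alpha\in\R$ with $2\Psi''_\varphi(2)=(\alpha-1)\Psi'_\varphi(2)$ for all $\varphi$. By dilation, $s\Psi''_\varphi(s)=(\alpha-1)\Psi'_\varphi(s)$ for all $s>0$, that is, $\Psi'_\varphi(s)=s^{\alpha-1}\Psi_\varphi'(1)$. Now \eqref{asy} gives $0<\alpha<2$ and $\Psi_\varphi(s)=s^\alpha\Psi_\varphi(1)$. This scaling property means that $\kappa$ is stable.
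\end{proof}

In the following examples $n=1$ and $b=\sigma=0$. In Examples 6.1 and 6.3 the noise is a compensated standard Poisson process. Then $I_\varphi=\zeta\circ g$, with $\zeta(a)=\varphi(x+a)-\varphi(x)-a\varphi'(x)$.

\begin{example}[Connectedness is needed]
Let $U=\{1,2\}$, $V=\{1,2\}^2$, $g(u,v)=2u+v_u$ and $f=0$. A control of Player II contains a reply to each $u$, so that $H^\pm=\max_u\min_{j=1,2}\zeta(2u+j)$. The game is solvable, but neither player has a forcing control.
\end{example}

\begin{example}[Identifiability is needed]
Let $U=V=[-1,1]$, $f=0$, and let $\lambda$ be Lebesgue measure on $[1,2]$. Let $\gamma(u,v,\cdot)$ be the increasing map of $[1,2]$ onto itself which carries $\lambda$ to the measure with density
\[
1+\tfrac14\big(uv\cos2\pi y+u\cos4\pi y+v\cos6\pi y\big).
\]
By the implicit function theorem, $\gamma$ is analytic in $(u,v)$. So (H3.1)(i) and (H5.1) hold with $\theta(e)=e$ and $r=1$. Every $I_\varphi$ is affine in each control. By the minimax theorem the game is solvable.

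For each $(u^*,v^*)\in(-1,1)^2$ there is $\varphi$ with $I_\varphi=(u-u^*)(v-v^*)$, and the only saddle point of this function is $(u^*,v^*)$. If (i) and (ii) of Theorem 5.1 were true, we would have $U_0=U$ and $V_0=V$. Then every $I_\varphi$ would be the sum of a function of $u$ and a function of $v$, which is not the case.
\end{example}

\begin{example}[Smoothness cannot replace (H5.1)]
Let $U=[1,2]$, $V=[0,3]$, $f=-(v-2)^+$ and
\[
g(u,v)=\begin{cases}2-v,&0\le v\le1,\\ 1+(v-1)(u-1),&1\le v\le2,\\ u,&2\le v\le3.\end{cases}
\]
Player II is the dictator, but he can hand the channel to Player I and receive $1$ in return. We have $\min_v(f+\zeta\circ g)=\min\{\min_{[1,2]}\zeta,\ \zeta(u)-1\}$. Comparing this with the choices $v\in[0,1]$ and $v=3$, we get
\[
H^-(\varphi)=H^+(\varphi)=\min\Big\{\min_{[1,2]}\zeta,\ \max_{[1,2]}\zeta-1\Big\}.
\]
So the game is solvable. If $\delta$ denotes the oscillation of $\zeta$ on $[1,2]$, then
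\[
H^\pm(\varphi)+H^\pm(-\varphi)-2H^\pm(0)=\min\{\delta,2-\delta\},
\]
which takes both signs. Hence $H^\pm$ is neither convex nor concave in $\varphi$. But formula \eqref{split}, with a single channel and $h_\varphi=f$, would make it one or the other. To obtain $C^\infty$ coefficients, reparametrize $V$ by a smooth increasing homeomorphism which fixes $1$ and $2$ and whose derivatives of all orders vanish at these points. This does not change $H^\pm$.
\end{example}

\section{Appendix: the proof of Proposition 2.1}

Hypothesis (H2.1) implies the hypotheses of \cite{BHL}. By \cite[Theorems 4.1 and 5.1, Remarks 5.1 and 5.2]{BHL}, the functions $W^\pm$ are the unique viscosity solutions of at most linear growth of
\[
\partial_tW+H^\pm(t,x,W(t,\cdot))=0,\qquad W(\tau,\cdot)=\Phi,
\]
and they coincide if Isaacs' condition holds everywhere.

For the other assertions it suffices to show that, for $\Phi=\varphi\in C_c^\infty(\R^n)$ and $t=\tau-\delta$,
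\begin{equation}\label{exp}
W^\pm(t,x)=\varphi(x)+\delta H^\pm(\tau,x,\varphi)+o(\delta)\quad\text{as }\delta\downarrow0 .
\end{equation}
Indeed, \eqref{exp} gives the lower bound for $W^+-W^-$. It also shows that a solvable game satisfies Isaacs' condition at all times $\tau>0$, and then at time $0$ by continuity.

Let $G(s,y,u,v)$ denote $h_\varphi+I_\varphi$ at the point $(s,y)$. This function is bounded and continuous. For given controls put
\[
\bar Y_s=Y_s-\varphi(X_s),\qquad\bar Z_s=Z_s-D\varphi(X_s)\sigma(s,X_s,u_s,v_s).
\]
By It\^o's formula, $\bar Y$ and $\bar Z$ are the first two components of the solution of a BSDE with terminal value $0$. Its driver differs from $G(s,X_s,u_s,v_s)$ by at most $C(|\bar Y_s|+|\bar Z_s|)$. We apply It\^o's formula to $|\bar Y|^2$, use $2|\bar YG|\le\delta^{-1}|\bar Y|^2+C\delta$, and apply Gronwall's lemma on $[t,\tau]$. This gives
\[
\sup_{t\le s\le\tau}E\big[|\bar Y_s|^2\,\big|\,\cF_t\big]+E\Big[\int_t^\tau|\bar Z_s|^2ds\,\Big|\,\cF_t\Big]\le C\delta^2 .
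\]
Hence $E[\int_t^\tau(|\bar Y_s|+|\bar Z_s|)ds\,|\,\cF_t]\le C\delta^{3/2}$. Since also $E[\sup_s|X_s-x|^2\,|\,\cF_t]\le C\delta$, we obtain
\[
J(t,x;u,v)=\varphi(x)+E\Big[\int_t^\tau G(\tau,x,u_s,v_s)ds\,\Big|\,\cF_t\Big]+o(\delta),
\]
where the bound on the error is deterministic and independent of the controls.

Against any strategy, Player I can use a constant control which maximizes $\min_VG(\tau,x,u,\cdot)$. This gives the inequality ``$\ge$'' in \eqref{exp} for $W^-$. For the reverse inequality, choose a Borel map $v^*:U\to V$ such that $v^*(u)$ minimizes $G(\tau,x,u,\cdot)$, and let Player II use the nonanticipative strategy $\beta(u)_s=v^*(u_s)$. The argument for $W^+$ is symmetric.\qed

\end{document}
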